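\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Reproduction of a Gaussian Source under an $\varepsilon$-Insensitive Distortion Measure Chatters to Arbitrary Order at Small Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classical solutions of rate-distortion problems whose Shannon lower bound is not attained, the optimal reproduction distribution consists of isolated atoms, or of a density and finitely many atoms. We prove that neither description holds for the Gaussian source under the $\varepsilon$-insensitive loss, for any $\varepsilon>0$ and all sufficiently small positive distortions. The optimal distribution is unique and compactly supported, and almost all of its mass is carried by a density. Nevertheless, it has infinitely many atoms, and its support has infinitely many components. The accumulation points of the atoms themselves accumulate, and the depth of this hierarchy tends to infinity as the distortion tends to zero.
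\end{abstract}

\section{Introduction}
Evaluating a rate-distortion function $R(D)$ amounts to finding its optimal reproduction distribution. When the Shannon lower bound (SLB) is attained, this distribution is obtained by deconvolution \cite{Berger}. Otherwise, the known solutions are mainly of two kinds. Under the squared error, Fix and Rose found discrete reproductions with isolated atoms \cite{Fix,Rose}. Discreteness has also been established for the Itakura-Saito measure \cite{WatIS}, and the reproduction alphabet has recently been studied for a Cauchy fidelity criterion \cite{Cauchy}. Under the absolute error, Tan and Yao solved the problem for a class of sources \cite{TanYao}; see also \cite{WatIkeda}. For the Gaussian source, their solution is a density on an interval together with two atoms at its ends.

Watanabe \cite{Wat} considered the $\varepsilon$-insensitive loss of support vector regression \cite{Vapnik}. That paper proved that the Gaussian source does not attain its SLB and gave upper bounds for $R(D)$. As a step toward explicit evaluation, it asked for the properties of the optimal reproduction distribution. Since the loss reduces to the absolute error at $\varepsilon=0$, one might expect a solution of the Tan-Yao type.

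In this paper, we show that there is no such solution for the Gaussian source at small distortion. For every $\varepsilon>0$ and all sufficiently small $D>0$, the optimal distribution has a density and infinitely many atoms in a bounded interval. As $D\to0$, the atoms accumulate to every finite order. The mechanism is that an atom at $y$ opens gaps in the support at $y\pm2\varepsilon$, the edges of these gaps need new atoms, and the process cannot terminate. To our knowledge, this behavior has not been found before in a rate-distortion problem.

Infinitely many switchings in a bounded interval are known as chattering in optimal control \cite{Fuller,Robbins}, where iterated accumulation has also been studied \cite{BS}. We borrow the term but use no result of that theory. Our proof starts from the kernel factorization of \cite{Wat}, and one of its steps adapts the energy method for free boundary problems \cite{ADS}.

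\section{Optimal Reproduction for the $\varepsilon$-Insensitive Distortion Measure}
\subsection{Rate-Distortion Function}
Let $p$ be the standard Gaussian density; other variances reduce to this case by scaling. Fix $\varepsilon>0$, and let the distortion be $\rho_\varepsilon(x-y)$ with $\rho_\varepsilon(z)=\max\{|z|-\varepsilon,0\}$. For a slope parameter $s<0$, put $t=|s|$ and $K(x)=e^{-t\rho_\varepsilon(x)}$. The optimal reproduction distribution $q=q_s$ minimizes
\begin{equation}
-\int p(x)\log f(x)\,dx,\qquad f=K*q, \label{eq:prob}
\end{equation}
over probability measures. The test channel $K(x-y)q(dy)/f(x)$ attains $R(D_s)$, where $D_s$ is its average distortion \cite{Berger}.

A minimizer exists by vague compactness and Fatou's lemma, since a loss of mass only increases (\ref{eq:prob}). Strict convexity determines $f$. The Fourier transform of $K$ has only isolated zeros, so $q$ is unique and hence symmetric. The distortion $D_s$ is positive, continuous and nonincreasing in $t$, and $tD_s$ is at most the entropy of a uniform quantizer of step $2\varepsilon$. Thus, ``all sufficiently large $t$'' means ``all sufficiently small $D>0$.''

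Put $\lambda=p/f$. The optimality condition \cite{Berger} is
\begin{equation}
u\equiv t^{-2}(1-K*\lambda)\ge0,\qquad u=0\ \mbox{ on the support of } q. \label{eq:kkt}
\end{equation}
Since $|f'|\le tf$, the function $\lambda$ is integrable. Hence $K*\lambda$ vanishes at infinity, and $q$ has compact support.

\subsection{A Fourth-Order Equation}
Derivatives are taken in the sense of distributions. The positive constants $c$ and $C$ depend only on $\varepsilon$ and may change from line to line. Define
\[
\Delta g=g(\cdot+\varepsilon)-g(\cdot-\varepsilon),\quad Sg=g(\cdot+\varepsilon)+g(\cdot-\varepsilon),\quad Tg=\Delta g+t^{-1}Sg'.
\]
If $g$ is locally bounded and $Sg$ is locally Lipschitz, then
\begin{equation}
\frac{d}{dy}\left[\int_{y-\varepsilon}^{y+\varepsilon}g^2+\frac{(Sg(y))^2}{2t}\right]=Sg(y)\,Tg(y). \label{eq:cons}
\end{equation}

Let $l_t(x)=\frac t2e^{-t|x|}$, and let $\chi$ be the indicator of $[-\varepsilon,\varepsilon]$. The factorization in \cite{Wat} reads $K=l_t*\{\chi+t^{-1}(\delta_{-\varepsilon}+\delta_\varepsilon)\}$. Writing $\Psi$ for the distribution function of $l_t*q$, we obtain
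\begin{equation}
q=\Psi'-t^{-2}\Psi''',\qquad f=T\Psi,\qquad u'''-t^2u'=T\lambda. \label{eq:basic}
\end{equation}
The function $f_e=(K-\chi)*q$ satisfies $0\le f_e\le f$, $|f'|\le tf_e$ and $f''=t^2f_e-tSq$. Therefore,
\begin{equation}
(\log\lambda)''=-1-\kappa+\frac{t\,Sq}{f},\qquad \kappa=\frac{t^2f_e}{f}-\Big(\frac{f'}{f}\Big)^2\in[0,t^2]. \label{eq:loglam}
\end{equation}
With $w=\lambda/f=\lambda^2/p$, differentiation of the last equation in (\ref{eq:basic}) gives
\begin{equation}
u''''=P+t^2u''+\Delta\lambda'+t^{-1}S\big[\lambda\{(\lambda'/\lambda)^2-1-\kappa\}\big],\qquad P=S(wSq). \label{eq:fourth}
\end{equation}
We call the nonnegative measure $P$ the \emph{force}. At $y$, it is a positive combination of $q$ at $y$ and $y\pm2\varepsilon$. The remaining terms are locally bounded, so $u\in C^2$ and $u'''$ has locally bounded variation. For $t\ge1$, the bounds $K*\lambda\le1$ and $|\lambda'/\lambda|\le t+|x|$ imply $\lambda\le C(t+|x|)$. Hence
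\begin{equation}
u''''=P+O(t^2),\qquad |y|\le5t. \label{eq:crude}
\end{equation}

At all but countably many zeros of $u$, the function $u'''$ is continuous and vanishes. The non-atomic part of the derivative of a function of bounded variation vanishes on its zero set \cite[Prop.~3.92, Rem.~3.93]{AFP}. Thus the non-atomic part of $u''''$ vanishes on $\{u=0\}$. Since all terms of $P$ are nonnegative, the non-atomic part of $q$ has a bounded density. Moreover, an atom of $q$ at $y$ makes $u'''$ jump at $y$ and $y\pm2\varepsilon$. We have proved the following.

\begin{theorem}\label{thm:all}
For the Gaussian source and all $\varepsilon>0$ and $s<0$, the distribution $q_s$ is unique and compactly supported. It is the sum of a bounded density and an atomic measure. If $y$ is an atom, none of $y-2\varepsilon$, $y$, $y+2\varepsilon$ is an interior point of $\{u=0\}$, and hence none is an interior point of the support.
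\end{theorem}

\subsection{Main Result}
Define
\begin{equation}
\lambda_0(x)=\sum_{k\in\mathbf Z}p(x+2\varepsilon k),\quad f_0=\frac p{\lambda_0},\quad \Psi_0(y)=\sum_{k\ge0}f_0(y-\varepsilon-2\varepsilon k),\quad \psi_0=\Psi_0'. \label{eq:zero}
\end{equation}
The series for $\Psi_0$ is the usual inversion formula of uniform deconvolution \cite{GJ}. We will see that $\psi_0$ is a smooth positive probability density.

Let $A^{(0)}$ be the set of atoms of $q_s$, and let $A^{(i+1)}$ be the set of accumulation points of $A^{(i)}$. Sections \ref{sec:small} and \ref{sec:acc} prove the following theorem.

\begin{theorem}\label{thm:main}
Let the source be standard Gaussian, and fix $\varepsilon>0$.
\begin{enumerate}
\item For all sufficiently large $|s|$, the set $A^{(i)}$ is nonempty for every $i\le\frac14(\log|s|)^{5/4}$. In particular, $q_s$ has infinitely many atoms, and its support has infinitely many connected components.
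\item As $|s|\to\infty$, $q_s$ converges in total variation to the density $\psi_0$. The total mass of its atoms decreases faster than every power of $1/|s|$.
\end{enumerate}
\end{theorem}

\subsection{Gaps and Lenses}
We collect some elementary facts on a function $v\ge0$ of class $C^2$ whose fourth derivative is a measure. A \emph{gap} of $v$ is a component of $\{v>0\}$. We call $v$ \emph{flat} at $y$ from the left if its zeros accumulate at $y$ from the left. In that case, $v(y)=v'(y)=v''(y)=v'''(y-)=0$. Flatness from the right is defined similarly.

A \emph{lens} of a finite family of such functions is a maximal open interval in which their common zero set has measure zero. Every function of the family is flat from the outside at both ends of a lens. Distinct lenses have disjoint closures. Every gap, and every lens of a subfamily, lies in a lens of the family.

\begin{lemma}\label{lem:beam}
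Suppose $v''''\ge P-G$ for a measure $P\ge0$ and a constant $G>0$.
\begin{enumerate}
\item[(i)] Let $z_1\le z_2$ be zeros of $v$. Let $\ell_-$ and $\ell_+$ be the lengths of the gaps ending at $z_1$ and starting at $z_2$, or zero if there is no such gap. Then $P[z_1,z_2]\le G(\ell_-+z_2-z_1+\ell_+)$.
\item[(ii)] In a closed interval of length $W$, the zeros of $v$ other than the first and the last carry $P$-mass at most $GW$. If $v$ is flat from the left at the left end, only the last zero needs to be excluded.
\item[(iii)] Let $N$ be a gap or a lens of $v$ of length $W$, and suppose $v''''\le F-\gamma$ on $\bar N$ for a measure $F\ge0$ and a constant $\gamma>0$. Let $z_1,z_2$ be the ends of $N$ in the case of a gap, and any points of $\bar N$ in the case of a lens. Then
\[
\int_{\bar N}(y-z_1)^2(y-z_2)^2\,F(dy)\ge c\gamma W^5 .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
At a zero $z$, we have $v'(z)=0$ and $v''(z)\ge0$. Hence $v(y)\ge v'''(z+)(y-z)^3/6-G(y-z)^4/24$ for $y>z$. Evaluating at later zeros gives $v'''(z_2+)\le G\ell_+$, and similarly $v'''(z_1-)\ge-G\ell_-$. This proves (i). Applying (i) to the zeros that are not excluded proves (ii). For (iii), put $\phi=(y-z_1)^2(y-z_2)^2$. Integration by parts has no boundary terms and gives $\int_{\bar N}\phi\,v''''=24\int_Nv\ge0$, while $\int_N\phi\ge cW^5$.
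\end{IEEEproof}

By (i), an atom of $P$ of mass $F$ lies in the closure of a gap. Either such a gap, or one sharing an end with it, has length at least $F/(3G)$.

\section{Small Distortion Limit}\label{sec:small}
From now on, $t$ is large. We put
\[
m=\lceil\log^2t\rceil,\qquad j=\lceil\log^{5/4}t\rceil,\qquad E=\exp(-c\log^3t).
\]
The constant in $E$ may decrease from line to line. Thus $O(E)$ absorbs the factors $t^C$ and $e^{Cj^2}$, and $e^{-cm^2}=O(E)$.

\subsection{An Approximate Solution}
We have $\sum_kf_0(x+2\varepsilon k)=1$, so $\Delta\Psi_0=f_0$ and $\Psi_0(\infty)=1$. The ratio $f_0'/f_0=-x-\lambda_0'/\lambda_0$ decreases by $2\varepsilon$ under a shift by $2\varepsilon$. Hence the sequence $f_0'(x+2\varepsilon k)$, whose sum is zero, changes sign once, from positive to negative. It follows that $\psi_0>0$. Taking the leading term in each tail, we find
\begin{equation}
c\le\frac{\psi_0(y)}{(1+|y|)\,p(|y|+\varepsilon)}\le C. \label{eq:psi}
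\end{equation}

\begin{lemma}\label{lem:approx}
There are smooth functions $\tilde\lambda$ and $\tilde\Psi$, with $\tilde\Psi(-\infty)=0$ and $\tilde\Psi(\infty)=1$, that have the following properties. Put $\tilde q=\tilde\Psi'-t^{-2}\tilde\Psi'''$. On $|x|\le3m$, and together with any fixed number of derivatives,
\[
\tilde\lambda-\lambda_0,\ \ \tilde q/\psi_0-1=O(m^C/t),\qquad T\tilde\lambda,\ \ \tilde\lambda\,T\tilde\Psi/p-1=O(E).
\]
On $\mathbf R$, the first three derivatives of $\tilde\Psi$ are $O(e^{2|x|}p(x))$.
\end{lemma}
\begin{IEEEproof}
Expanding $T\lambda=0$ and $\lambda\,T\Psi=p$ in powers of $1/t$ gives, for $n\ge1$,
\[
\Delta\lambda_n=-S\lambda_{n-1}',\qquad \lambda_0f_n=-\sum_{i=1}^n\lambda_if_{n-i},\qquad \Delta\Psi_n=f_n-S\Psi_{n-1}'\equiv H_n .
\]
With $\zeta(x)=1/(1+e^{-2x})$, a solution of $\Delta\lambda_n=g$ is
\[
\sum_{k\ge0}(\zeta g)(x-\varepsilon-2\varepsilon k)-\sum_{k\ge0}((1-\zeta)g)(x+\varepsilon+2\varepsilon k).
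\]
Adding a $2\varepsilon$-periodic function $\pi$ to it changes $\sum_kH_n(x+2\varepsilon k)$ by $-\pi/\lambda_0$. Choose $\pi$ so that this sum vanishes, and put
\[
\Psi_n(y)=\sum_{k\ge0}H_n(y-\varepsilon-2\varepsilon k)=-\sum_{k\ge0}H_n(y+\varepsilon+2\varepsilon k).
\]

Choose $h>0$ so that $1/\lambda_0$ and $\zeta$ are bounded and analytic on $|\mathrm{Im}\,z|\le2h$. Write $x=\mathrm{Re}\,z$. We claim that, for a fixed $C_1$ and $1\le n\le m$,
\[
|\lambda_n(z)|,\ \ \frac{|f_n(z)|}{p(x)},\ \ \frac{|\Psi_n(z)|}{p(|x|+\varepsilon)}\ \le\ m^{C_1(2n-1)}e^{n|x|/m}\qquad\mbox{on } |\mathrm{Im}\,z|\le h(2-n/m).
\]
In the induction step, Cauchy's estimate for a derivative of a term of order $n-1$ costs a factor $Cm(1+|x|)$. The series defining $\lambda_n$ costs another $C(1+|x|)$, and $(1+|x|)^2\le Cm^2e^{|x|/m}$. Each of the fewer than $m$ products $\lambda_if_{n-i}$ with $i<n$ is at most $m^{C_1(2n-2)}e^{n|x|/m}p(x)$. The sum defining $\pi$ and the sum for $\Psi_n$, taken away from the origin, cost only constants. All losses are absorbed by $m^{C_1}$, which proves the claim.

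Put $\tilde\lambda=\sum_{n\le m}\lambda_nt^{-n}$ and $\tilde\Psi=\sum_{n\le m}\Psi_nt^{-n}$. On $|x|\le4m$, $|\mathrm{Im}\,z|\le h/2$, the two residuals are $O((m^C/t)^m)=O(E)$. The assertions follow from (\ref{eq:psi}) and Cauchy's estimate.
\end{IEEEproof}

\subsection{Accuracy of the Approximation}
\begin{lemma}\label{lem:close}
On $[-3\varepsilon j,3\varepsilon j]$, the functions $\lambda-\tilde\lambda$, $\lambda'-\tilde\lambda'$ and $u$ are $O(E)$, and
\begin{equation}
\lambda''-\tilde\lambda''=t\,wS(q-\tilde q)+O(E),\qquad u''''=S\big(wS(q-\tilde q)\big)+O(E). \label{eq:lin}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\hat\lambda$ be $\tilde\lambda$ restricted to $[-m,m]$. Let $\hat q$ be $\tilde q$ restricted to $[-2m,2m]$ and normalized. Both are nonnegative. Since $K*\tilde q=T\tilde\Psi$, the tail bound in Lemma \ref{lem:approx} gives $\tilde\lambda\,(K*\hat q)=p\,(1+O(E))$ on $[-m,m]$.

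The derivative of $\chi*\tilde\lambda+t^{-1}S\tilde\lambda$ is $T\tilde\lambda$. Hence this function equals $\gamma+O(E)$ on $[-2m,2m]$ for a constant $\gamma$. Convolving with $l_t$ shows that $K*\hat\lambda\le\gamma+O(E)$ everywhere and that $K*\hat\lambda=\gamma+O(E)$ on $[-m/2,m/2]$. Integration against $\hat q$ gives $\gamma=1+O(E)$. Integration against $q$ then gives $\int f\hat\lambda\le1+O(E)$.

Put $\xi=f\tilde\lambda/p$. Compare $q$ with $\hat q$ in (\ref{eq:prob}), using $f\le1$ and $K*\hat q\ge ce^{-t|x|}$ outside $[-m,m]$. This gives $\int_{-m}^mp\log\xi\ge-O(E)$. Therefore,
\[
\int_{-m}^mp\,(\sqrt\xi-1)^2\le\int_{-m}^mp\,(\xi-1-\log\xi)=O(E).
\]
The Cauchy-Schwarz inequality yields $\int_{-m}^m|f-T\tilde\Psi|=O(E)$. As $f\ge0$ and $\int f=\int T\tilde\Psi=\int K$, the same bound holds for the integral over $\mathbf R$.

Apply (\ref{eq:cons}) to $g=\Psi-\tilde\Psi$, integrating from $-\infty$. The integral of $g^2$ over any interval of length $2\varepsilon$ is $O(E)$. We also have $|g'|\le Ct$, $|g''|\le Ct^2$ and, because $q\ge0$, $g'''\le Ct^3$. The first bound gives $g=O(E)$. The elementary inequality $|\phi'|\le2(M\sup|\phi|)^{1/2}$, valid when $\phi''\le M$, then gives $g'=O(E)$ and $g''=O(E)$.

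On $[-5\varepsilon j,5\varepsilon j]$, we have $f\ge e^{-Cj^2}$. The functions $\lambda$, $\lambda'$, $w$ and $\kappa$ depend on $\Psi$ only through shifts of $\Psi$, $\Psi'$ and $\Psi''$, since $t^2f_e=\Delta\Psi''+tS\Psi'$. Replacing $\Psi$ by $\tilde\Psi$ therefore changes them by $O(E)$. With (\ref{eq:loglam}), this proves the assertions on $\lambda$.

Finally, (\ref{eq:basic}) gives $u'=-t^{-2}l_t*T\lambda$, so $u'$ and $u''$ are $O(E)$ on $[-3\varepsilon j,3\varepsilon j]$. Since $\Psi'(0)\ge c$, the measure $q$ charges $[-1,1]$. Thus $u$ has a zero there, and $u=O(E)$. Subtracting $(T\tilde\lambda)'=O(E)$ from $u''''-t^2u''=(T\lambda)'$ completes the proof.
\end{IEEEproof}

\subsection{The Layered System}
For $|y|\le2\varepsilon$ and $|k|\le j+3$, put $y_k=y+2\varepsilon k$. \emph{Layer} $k$ consists of the function $u_k(y)=u(y_k)$ and the measure $\mu_k$, which is $q/\tilde q$ translated in the same way. Gaps and atoms of a layer are those of $u_k$ and $\mu_k$. Note that $u_k\mu_k=0$. Equation (\ref{eq:lin}) becomes
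\begin{equation}
u_k''''=P_k-(\alpha_k+\beta_k^++\beta_k^-)+O(E),\qquad P_k=\alpha_k\mu_k+\beta_k^+\mu_{k+1}+\beta_k^-\mu_{k-1}, \label{eq:layers}
\end{equation}
where $\alpha_k=Sw(y_k)\,\tilde q(y_k)$ and $\beta_k^\pm=w(y_k\pm\varepsilon)\,\tilde q(y_{k\pm1})$.

We write $X\lesssim Y$ if $X\le j^CY$, and $X\approx Y$ if this holds in both directions. The coefficients and their first derivatives are $\lesssim1$ in absolute value. The identity $\Delta\{(\lambda_0/f_0)\Delta\psi_0\}=\Delta(-x\lambda_0-\lambda_0')=-2\varepsilon\lambda_0(\cdot+\varepsilon)$ and the definitions give
\begin{equation}
\alpha_k-\beta_k^+-\beta_k^-\ge c,\qquad \alpha_k=\beta_{k-1}^++\beta_{k+1}^-. \label{eq:dom}
\end{equation}
By (\ref{eq:psi}), a distant layer acts strongly on its outer neighbor and weakly on its inner neighbor:
\begin{equation}
\beta_k^-\approx\beta_{-k}^+\approx1,\qquad \beta_k^+\approx\beta_{-k}^-\approx e^{-4\varepsilon^2k},\qquad k\ge0. \label{eq:weak}
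\end{equation}

Almost everywhere on $\{u_k=0\}$, the density of $u_k''''$ vanishes. By (\ref{eq:layers}) and (\ref{eq:dom}), the non-atomic part of $\mu_k$ therefore has density at most $2$. Substituting this bound for $\mu_{k\pm1}$, we find for $|k|\le j+2$ that
\begin{equation}
\mbox{the non-atomic part of $u_k''''$ is at most $-c$ in the gaps of layer $k$.} \label{eq:neg}
\end{equation}
By Lemma \ref{lem:beam}(iii), every gap that lies in the range of $y$ contains an atom of a neighboring layer.

\subsection{Existence of a Gap}
We next show that the end of the support is felt in the layers just defined.

\begin{lemma}\label{lem:seed}
The function $u$ does not vanish identically on $[-2\varepsilon j,2\varepsilon j]$.
\end{lemma}
\begin{IEEEproof}
Suppose it does, and let $[-Y,Y]$ be the maximal interval around the origin on which $u=0$. It is bounded because $u\to t^{-2}$ at infinity. By Theorem \ref{thm:all}, $q$ has no atom in $(-Y-2\varepsilon,Y+2\varepsilon)$. In this proof, \emph{negligible} means smaller than every power of $1/t$.

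\emph{Step 1: the second derivative near the origin.} Put $\nu=wS(q-\tilde q)$. By (\ref{eq:lin}), $\nu(x+2\varepsilon k)=(-1)^k\nu(x)+O(E)$ for almost every $|x|\le2\varepsilon$ and $|k|\le j-3$. The sum $\sum_k(-1)^k(\nu/w)(x+2\varepsilon k)$ telescopes to two values of $q-\tilde q$. These are $O(e^{-cj^2})$ since $0\le q\le2\tilde q$. As $\sum_k1/w(x+2\varepsilon k)\ge c$, the value $\nu(x)$ is negligible. Thus $\lambda''-\tilde\lambda''$ is negligible on $[-2\varepsilon,2\varepsilon]$.

\emph{Step 2: propagation.} We have $T\lambda=0$ on $[-Y,Y]$. Continue $\lambda$ from $[-Y-\varepsilon,Y+\varepsilon]$ to the right as a solution $\lambda_*$ of the linear delay equation $T\lambda_*=0$. Its derivative is locally Lipschitz. Let $\bar\lambda$ be its mollification at scale $t^{-10}$, and put $g=\lambda_*-\bar\lambda$. On $[-\varepsilon,\varepsilon]$, each fixed derivative of $\bar\lambda$ is $O(1)$, and $g,g',g''$ are $O(t^{-10})$.

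All these functions are annihilated by $T$. By (\ref{eq:cons}), their $L^2$ bounds hold on every later interval of length $2\varepsilon$. Hence $\bar\lambda$ and its derivatives remain bounded, and $g,g'=O(t^{-10})$. From $Sg''=-t\Delta g'$, we get $g''=O(t^{-8})$ on $[0,4t]$.

Taylor's formula and $T\bar\lambda=0$ show that $\bar\lambda$, $\bar\lambda'$ and $\bar\lambda''$ change by $O(t^{-2})$ under a shift by $2\varepsilon+2/t$. Thus, on $[0,4t]$, the triple $(\lambda_*,\lambda_*',\lambda_*'')$ is within $o(1)$ of a value of $(\lambda_0,\lambda_0',\lambda_0'')$. Now $1+(\log\lambda_0)''(x)$ is the variance of the distribution with masses $f_0(x+2\varepsilon k)$ at $x+2\varepsilon k$, and is at least $c$. Consequently,
\begin{equation}
c\le\lambda_*\le C,\qquad|\lambda_*'|+|\lambda_*''|\le C,\qquad(\log\lambda_*)''\ge-1+c\qquad\mbox{on }[0,4t]. \label{eq:star}
\end{equation}
Since $\lambda(x)\le Cp(x)e^{t|x|}$, this also shows that $Y\le3t$.

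\emph{Step 3: the force from $y+2\varepsilon$ is small.} Let $I=[Y,Y+t^{-5}]$. Suppose $y\in I$ and $u(y+2\varepsilon)=0$. Then $u'(y+2\varepsilon)=0$, which means
\[
\int_0^\infty e^{-tz}\lambda(y+3\varepsilon+z)\,dz=\int_0^\infty e^{-tz}\lambda(y+\varepsilon-z)\,dz\ge c/t .
\]
The left side is at most $\lambda(y+3\varepsilon)$, because $\lambda(x+z)\le\lambda(x)e^{(t-x)z}$. Hence, at all such $y$,
\begin{equation}
w(y+\varepsilon)/w(y+3\varepsilon)\le Ct^2e^{-2\varepsilon Y}, \label{eq:ratio}
\end{equation}
which is negligible. By (\ref{eq:crude}) and $0\le u\le t^{-2}$, the measure $w(y+3\varepsilon)q(y+2\varepsilon)$ has mass $O(t^2)$ on $I$. Its density is also $O(t^2)$. Thus $F=w(y+\varepsilon)q(y+2\varepsilon)$ has negligible mass and negligible density on $I$. Its atoms are the only atoms of $u''''$ there.

\emph{Step 4: contradiction.} On $I$, we have
\[
u''''(y)=t^2u''(y)+(\lambda-\lambda_*)'(y+\varepsilon)+t^{-1}(\lambda-\lambda_*)''(y+\varepsilon).
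\]
By (\ref{eq:crude}) and (\ref{eq:loglam}), the densities of $u''''$ and $\lambda''$ are $O(t^2)$ and $O(t^3)$ here. Their atoms have negligible mass. Since $I$ has length $t^{-5}$, the first two terms on the right are $O(t^{-2})$. In a gap, $q$ vanishes, so (\ref{eq:loglam}) bounds the density of $(\log\lambda)''$ at $y+\varepsilon$ by $-1+o(1)$. Together with (\ref{eq:star}), this shows that the non-atomic part of $u''''$ is at most $-c/t$ on $I\cap\{u>0\}$.

If the zeros of $u$ in $I$ had measure zero, four integrations would give $u(Y+t^{-5})<0$. Hence they have positive measure. By the maximality of $Y$, the interval $I$ then contains a lens of $u$, say of length $W$. Apply Lemma \ref{lem:beam}(ii) to $u(\cdot+2\varepsilon)$ and use (\ref{eq:ratio}). Apart from two points, the closed lens has an $F$-mass that is a negligible multiple of $W$. This contradicts Lemma \ref{lem:beam}(iii) with $\gamma=c/t$.
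\end{IEEEproof}

\section{Accumulation of Atoms}\label{sec:acc}
Fix an integer $n\in[j/2,j]$, and put $r=e^{-4\varepsilon^2n}$. Every fixed positive power of $r$ is smaller than every power of $1/j$ and larger than $E$. We write $X\ll Y$ if $X\le r^cY$.

A \emph{block} $B=[a,b]$ is a set of consecutive layers with $-a,b\in[n-4,n]$. Its \emph{end layers} are $a$ and $b$, its \emph{outer layers} are $a-1$ and $b+1$, and its \emph{inner block} is $[a+1,b-1]$. The estimates below apply to inner blocks as well. A $B$-lens is a lens of the family $u_B=(u_k)_{k\in B}$. Relations (\ref{eq:layers})--(\ref{eq:neg}) keep their form under $k\mapsto-k$, and under translation and reflection of $y$. We use these symmetries freely.

\subsection{An Energy Estimate}
Put $\Lambda=r\,(dy+\sum_{k=a-1}^{b+1}\mu_k)$.

\begin{lemma}\label{lem:energy}
There is a constant $C_0$ such that the following holds for intervals $I$ of length $|I|\le r$.
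\begin{enumerate}
\item[(i)] If $|u_B|\le j^{-C_0}|I|^4$ on $I$, then $\{u_B\ne0\}$ has measure $\lesssim\Lambda(I)$ in the middle half of $I$.
\item[(ii)] If $I$ is a $B$-lens, then $|I|\lesssim\Lambda(I)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $v=u_B$, and freeze the coefficients of (\ref{eq:layers}) at a point of $I$. Then $v''''=M(\mu_B-\mathbf 1)+e$, where $M$ is a constant matrix and $|e|\lesssim\Lambda$ by (\ref{eq:weak}). By (\ref{eq:dom}), the symmetric part of $M$ is diagonally dominant with margin $c$. Hence $\|M^{-1}\|\le C$ and $\xi\cdot M^{-1}\xi\gtrsim|\xi|^2$. Since $u_k\mu_k=0$, any cutoff function $\phi$ satisfies
\begin{equation}
\int(\phi^4v)''\cdot M^{-1}v''+\int\phi^4\sum_{k\in B}u_k=\int\phi^4\,v\cdot M^{-1}e. \label{eq:test}
\end{equation}

Take an interval $J\subset I$ of radius $\varrho$. Rescale it to $(-1,1)$, divide $v$ by $\varrho^4$, and let $U=\sup|v|$ after rescaling. Choose $\phi=1$ on $(-\frac12,\frac12)$. The terms of (\ref{eq:test}) in which $\phi$ is differentiated are at most $C\|\phi^2v''\|_2(\|\phi v'\|_2+U)$. Integration by parts gives $\|\phi v'\|_2^2\le CU(\|\phi^2v''\|_2+U)$. Young's inequality therefore yields
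\[
\mathcal E\equiv\int_{-1/2}^{1/2}(|v''|^2+|v|)\lesssim U^2+U\Lambda(J)/\varrho .
\]
The Gagliardo-Nirenberg inequality $\|v\|_\infty\le C(\|v\|_1^{3/5}\|v''\|_2^{2/5}+\|v\|_1)$ bounds $|v|$ on $(-\frac12,\frac12)$ by $C\mathcal E^{4/5}$ when $\mathcal E\le1$.

Let $\omega$ be a sufficiently large power of $1/j$. If $U\le\omega$ and $\Lambda(J)\le\omega\varrho$, the last bound is $\lesssim\omega^{8/5}$, and hence at most $\omega/16$. So $U\le\omega$ also holds for the concentric interval of radius $\varrho/2$. Choose $C_0$ with $4^4j^{-C_0}\le\omega$. By iteration, $v(y)=0$ at every $y$ in the middle half of $I$ such that $\Lambda(y-\varrho,y+\varrho)\le\omega\varrho$ for all $\varrho\le|I|/4$. By the Hardy-Littlewood maximal inequality, the other points have measure at most $C\Lambda(I)/\omega$. This proves (i).

On a lens, $v$ and $v'$ vanish at the ends. Thus (\ref{eq:test}) holds with $\phi=1$, and the Gagliardo-Nirenberg inequality holds without its last term. This gives $\sup_I|v|\lesssim\Lambda(I)^4$. If $\Lambda(I)/|I|$ were below a sufficiently large power of $1/j$, then (i) would give a set of zeros of positive measure in $I$. This proves (ii).
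\end{IEEEproof}

Testing (\ref{eq:layers}) with a bump function and using $u=O(E)$ shows that $\mu_k(I)\lesssim|I|$ when $|I|=r^2$. Hence, by Lemma \ref{lem:energy}(i),
\begin{equation}
\{u_B\ne0\}\mbox{ occupies a fraction $\lesssim r$ of any interval of length $r^2/2$.} \label{eq:frac}
\end{equation}
In particular, lenses have length at most $r^2$. We will work inside a lens that meets $[-\varepsilon,\varepsilon]$, so the limits of the range of $y$ play no role.

\subsection{Structure of a Lens}
\begin{lemma}\label{lem:lens}
Let $N$ be a $B$-lens of length $W$, where $B=[a,b]$.
\begin{enumerate}
\item[(i)] $P_k(\bar N)\lesssim W$ for $k\in B$, and $W\lesssim r(\mu_{a-1}+\mu_{b+1})(N)$.
\item[(ii)] The lenses of the inner block in $N$ have total length $\lesssim rW$. The atoms of its layers in $\bar N$ have total mass $\lesssim rW$.
\item[(iii)] One of the end layers has a gap of length $\gtrsim W$ in $N$.
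\item[(iv)] Suppose layer $b$ has a gap of length $\theta W$ in $N$, with $\theta\gtrsim r^{1/2}$. Then this gap contains an atom $z$ of layer $b+1$ of mass $\gtrsim\theta W/r$, at distance $\gtrsim\theta^{3/2}W$ from its ends. The point $z$ is an end of a gap of layer $b+1$ of length $\gtrsim\theta W/r$. The same holds for layers $a$ and $a-1$.
\item[(v)] $N$ contains a lens of every block contained in $B$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) By flatness, $u_k''''$ has total mass zero on $\bar N$. This gives the first bound. The second then follows from Lemma \ref{lem:energy}(ii).

(ii) Sum the second bound of (i) over the inner lenses, and use $(\mu_a+\mu_b)(\bar N)\lesssim W$. Every atom of an inner layer lies in the closure of an inner lens, so the first bound of (i) controls the atoms.

(iii) By (i), we may assume $\mu_{b+1}(N)\gtrsim W/r$. By Lemma \ref{lem:beam}(ii), a single atom in $N$ has mass $\gtrsim W/r$. It gives $P_b$ an atom of mass $\gtrsim W$. The remark after Lemma \ref{lem:beam} provides the gap.

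(iv) Apply Lemma \ref{lem:beam}(iii) and (\ref{eq:neg}), with $F$ the atomic part of $P_b$. By (i), atoms within distance $\delta$ of the ends contribute $\lesssim\delta^2(\theta W)^2W$ to the integral. This is less than half of the lower bound $c(\theta W)^5$ for some $\delta\approx\theta^{3/2}W$. The remaining atoms of $P_b$ thus have mass $\gtrsim\theta W$. By (ii), layer $b-1$ supplies only $\lesssim rW$ of it. So layer $b+1$ has mass $\gtrsim\theta W/r\gg W$ there. Now apply Lemma \ref{lem:beam}(ii) and (i) to $u_{b+1}$.

(v) Suppose $N$ contains no lens of the inner block. The inner layers then vanish on $\bar N$ and are flat at its ends. Hence no layer of $B$ has an atom in $\bar N$. Some end layer, say $b$, has a lens of its own in $N$; let $V$ be its length. By Lemma \ref{lem:beam}(ii) for $u_{b+1}$, the atoms of $P_b$ in its closure have mass $\lesssim rV$ apart from two points. This contradicts Lemma \ref{lem:beam}(iii). Repeating this step, we find in $N$ a gap of a layer of the prescribed block, and hence a lens of that block.
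\end{IEEEproof}

\subsection{Sealed Sides}
Let $N=(y_0,y_0+W)$ be a $B$-lens, and suppose all layers of $B$ are flat from the left at $0$. We say that $N$ is \emph{near the origin} if $0\le y_0\le r^{1/5}W$. Its upper side is \emph{sealed} if layer $b+1$ is also flat from the left at $0$ and layer $b+2$ has no atom in $(0,y_0+W)$. The lower side is treated symmetrically.

\begin{lemma}\label{lem:seal}
If $N$ is near the origin, then at least one side is not sealed. On some such side, the end layer has a gap of length $\gtrsim r^{4/15}W$ in $N$.
\end{lemma}
\begin{IEEEproof}
Take $\delta\in\{r^{1/500},r^{1/50},r^{1/5}\}$. By Lemma \ref{lem:beam}(ii), the outer layers have mass $\lesssim W$ in $\bar N$ apart from four points. Hence $(y_0,y_0+\delta W)$ contains an open interval $I$ of length $\delta W/5$ with $\Lambda(I)\lesssim rW\ll|I|$. As $N$ is a lens, the hypothesis of Lemma \ref{lem:energy}(i) must fail. So $u_k\gtrsim(\delta W)^4$ at a point of $I$ for some $k\in B$.

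Since $|u_k'''|\lesssim W$ in $N$, we have $u_k\lesssim W\ell^3$ in a gap of length $\ell$. Therefore a gap of length $\gtrsim\delta^{4/3}W\ge r^{4/15}W$ meets $I$. By Lemma \ref{lem:lens}(ii), it belongs to an end layer.

Suppose that all three gaps so obtained lie on sealed sides. Two of them then lie on the same side, say the upper one, for values $\delta$ and $\delta'\le\delta^{10}$. By Lemma \ref{lem:lens}(iv), each contains an atom of layer $b+1$ of mass $\gg W$. That layer is flat at $0$, so Lemma \ref{lem:beam}(ii) allows only one such atom $z$ in $[0,y_0+W]$. Its remaining mass there is $\lesssim W$. The two gaps therefore coincide. The left end $z_1$ of this gap satisfies
\[
z_1\le2\delta^{10}W,\qquad z-z_1\gtrsim\delta^2W,
\]
so that $z_1+rW\ll z$.

The atoms of $P_b$ in $(z_1,z)$ have mass $\lesssim rW$. Integrating four times from $0$ and using (\ref{eq:neg}), we get
\[
0\le u_b(z)\le z^3\big(P_b[0,z_1]+j^CrW\big)-c(z-z_1)^4 .
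\]
Thus $P_b[0,z_1]\gtrsim z$. Layers $b\pm1$ contribute $\lesssim z_1+rW$ to this mass. Here we use Lemma \ref{lem:lens}(ii) and the bound $\mu_{b-1}[0,y_0)\lesssim y_0$, which follows from flatness at $0$ and $y_0$. Hence $\mu_b[0,z_1]\gtrsim z$. By (\ref{eq:weak}), also $P_{b+1}[0,z_1]\gtrsim z$.

Put $v=u_{b+1}$. Then $v'''(y+)\ge P_{b+1}[0,y]-j^Cy$ for $y\ge0$. As $z_1\ll z$, there is a point $y_*\in(z_1,z)$, with $y_*\approx z$, at which $v'>0$ and $v''>0$. It lies in a gap of $v$. That gap ends at some $z'\le z$, because $v(z)=0$.

Layer $b$ has no atom in $[y_*,z')$, since this interval is in its gap. Layer $b+2$ has none, since the side is sealed. By (\ref{eq:neg}), $v''$ is concave on $[y_*,z']$. It is nonnegative at both ends, so $v'(z')\ge v'(y_*)>0$. This is impossible at a zero of $v\ge0$.
\end{IEEEproof}

\subsection{Every Lens Contains Infinitely Many Lenses}
The difficulty in the next lemma is that the two tails of the source act on the same layers. A cascade of gaps driven by one tail might be cut off by atoms from the other. We exclude this by finding an end of a lens near which neither tail has an atom.

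\begin{lemma}\label{lem:inf}
Every $[-n,n]$-lens contains infinitely many $[-n+2,n-2]$-lenses.
\end{lemma}
\begin{IEEEproof}
Suppose a $[-n,n]$-lens $O$ of length $W_0$ contains only finitely many. By Lemma \ref{lem:lens}(v), it contains only finitely many lenses of each block between $[-n+2,n-2]$ and $[-n,n]$. Put $B_1=[-n+1,n-1]$. We first make two observations.

(A) Let $e$ be an end of a $B$-lens $N\subset O$. Let $B'\supset[-n+2,n-2]$ be obtained from $B$ by deleting one or both end layers. Suppose that, on each side where a layer is deleted, the outer layer of $B$ has no atom in $\bar N$ near $e$. Then $N$ contains a $B'$-lens with end $e$.

Indeed, if not, finiteness implies that $u_{B'}=0$ in $\bar N$ near $e$. Then $u_{B'}''''$ has no atom there, including at $e$. Hence neither a deleted layer nor its inner neighbor has an atom there. By (\ref{eq:neg}) and flatness at $e$, the deleted layers also vanish in $\bar N$ near $e$. This is impossible in a lens.

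(B) If $N\subset O$ is a $B_1$-lens of length $W$, each of its ends is within distance $\lesssim rW$ of an atom in $\bar N$ of layer $n$ or $-n$.

Indeed, if not, (A) gives a $[-n+2,n-2]$-lens at that end. Its length is $\lesssim rW$ by Lemma \ref{lem:lens}(ii). With the origin at that end, both of its sides are sealed, contrary to Lemma \ref{lem:seal}.

\emph{Step 1: sealing the upper side.} By Lemma \ref{lem:lens}(iii), (iv) and symmetry, we may assume the following. Layer $n$ has a gap in $O$ containing a point at distance $\gtrsim W_0$ from its ends, and a gap of layer $n+1$ of length $\gg W_0$ extends to the left from this point. Let $O'$ be the $[-n+1,n]$-lens containing that gap of layer $n$. Place the origin at the left end of $O'$. For some $d\gtrsim W_0$, we have $(0,d)\subset O'$, and layer $n+1$ has no mass in $(-d,d)$.

By (A), a $B_1$-lens starts at $0$. Among the finitely many $B_1$-lenses in $O'$ that are near the origin, let $N=(y_0,e)$ be the last, and put $W=e-y_0$. Then $e\le2W$, and $W\lesssim rW_0$ by Lemma \ref{lem:lens}(ii). So the upper side of $N$ is sealed.

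By Lemma \ref{lem:seal} and Lemma \ref{lem:lens}(iv), layer $-n$ has an atom $z\in N$ at distance $\gtrsim r^{2/5}W$ from the ends of $N$. A gap $\Gamma$ of layer $-n$, of length $\gtrsim r^{-11/15}W$, has $z$ as an end.

\emph{Step 2: $\Gamma$ extends to the right.} Otherwise, layer $-n$ has no mass in $(-W,z)$. By (A) applied to $O'$, a $[-n+2,n-1]$-lens $N_1$ starts at $0$. It lies in $(0,e)$, and its upper side is sealed. By Lemma \ref{lem:seal}, its lower side is not sealed, and layer $-n+2$ has a gap of length $\gtrsim r^{4/15}|N_1|$ in it. By Lemma \ref{lem:lens}(ii), this gap has length $\lesssim rW$. Hence $|N_1|\lesssim r^{11/15}W\ll z$. But then the lower side of $N_1$ is sealed, a contradiction.

\emph{Step 3: no $B_1$-lens starts in $(e,L]$, where $L=r^{-1/2}W$.} Note that $L\ll d$. Such a lens $N_2$ would not be near the origin, so $|N_2|<r^{-7/10}W\ll|\Gamma|$. Thus $\bar N_2\subset\Gamma$, and layer $-n$ has no atom in $\bar N_2$. By Lemma \ref{lem:lens}(iii) and (iv), a gap of layer $n$ then covers all points within distance $\gtrsim|N_2|$ of one end of $N_2$. This contradicts (B).

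\emph{Step 4: contradiction at $e$.} On $(e,L)$, we now have $u_{B_1}=0$. Hence layers $n-1$ and $n$ have no atom there, and layer $n+1$ has none by Step 1. As $O'$ is a lens, $u_n>0$ almost everywhere on $(e,L)$. Integrating from $0$ and using (\ref{eq:neg}), we get
\[
0\le u_n(L)\le L^3P_n[0,e]-c(L-e)^4 .
\]
Since $\mu_{n-1}[0,e]\lesssim W$ by flatness at $0$ and $e$, it follows that $\mu_n[0,e]\gtrsim L$. By Lemma \ref{lem:beam}(ii), all but $\lesssim W$ of this mass is at the last zero $z_n$ of $u_n$ in $[0,e]$.

If $z_n\le y_0$, then $e-z_n\ge W$. Otherwise, $P_{n-1}$ has an atom of mass $\gtrsim r^{1/2}W$ in $\bar N$. Layer $n-1$ then has a gap of length $\gtrsim r^{1/2}W$ in $N$. The atom supplied by Lemma \ref{lem:lens}(iv) has mass $\gg W$ and must be $z_n$. In both cases, $e-z_n\gtrsim r^{3/4}W$.

Thus layer $n$ has no atom in $(z_n,e]$, and layer $-n$ has none in $(z,e]$. Both intervals have length $\gg rW$. This contradicts (B).
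\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\mathcal A$ be the set of points $y$ that carry an atom of some layer $|k|\le j+1$. Every lens contains a gap, and hence a point of $\mathcal A$. Suppose the closure of every $[-n+2,n-2]$-lens meets the $i$th derived set $\mathcal A^{(i)}$. These closures are disjoint. By Lemma \ref{lem:inf}, the closure of every $[-n,n]$-lens then contains infinitely many points of $\mathcal A^{(i)}$, and therefore meets $\mathcal A^{(i+1)}$.

We apply this step for all $n\in[j/2,j]$ of the same parity as $j$, in increasing order. There are at least $j/4$ such values. By Lemma \ref{lem:seed}, some $[-j,j]$-lens meets $[-\varepsilon,\varepsilon]$. Hence $\mathcal A^{(i)}\ne\emptyset$ for $i\le j/4$.

The set $\mathcal A$ is contained in finitely many translates of $A^{(0)}$, and taking derived sets commutes with finite unions. So $A^{(i)}\ne\emptyset$ for $i\le j/4$. By Theorem \ref{thm:all}, every atom is a boundary point of the support, which therefore has infinitely many components. This proves the first assertion.

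For the second, take $n=j$ and $B=[-j,j]$. Almost everywhere on $\{u_B=0\}$, the densities of $u_k''''$ vanish for all $k\in B$. The outer layers have densities at most $2$ and coefficients $\approx r$. By (\ref{eq:layers}) and (\ref{eq:dom}), the density of every $\mu_k$ with $k\in B$ is $1+O(j^Cr)$ on this set. In view of (\ref{eq:frac}), the non-atomic part of $q$ is within $O(j^Cr)$ of $\tilde q$ in $L^1[-2\varepsilon j,2\varepsilon j]$.

The mass of $\tilde q$ in this interval is $1+O(e^{-cj^2})$. Hence the rest of $q$, including all its atoms, has mass $O(j^Cr)$. This is smaller than every power of $1/t$. Finally, $\tilde q/\psi_0\to1$ uniformly on the interval by Lemma \ref{lem:approx}, which gives convergence in total variation. \hfill$\blacksquare$

\section{Conclusion}
We have described the optimal reproduction distribution of the Gaussian source under the $\varepsilon$-insensitive distortion measure. For every $\varepsilon>0$ and all sufficiently small positive distortions, it is close to the smooth density $\psi_0$, yet its atoms accumulate to an order that grows without bound as the distortion decreases. An exact evaluation of $R(D)$ in this range therefore cannot rest on a reproduction with finitely many atoms and intervals, as it does for $\varepsilon=0$.

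Several questions remain. We have not estimated the distortion below which chattering occurs, and we have no upper bound on the order of accumulation. The proof uses the fact that the weak couplings in (\ref{eq:weak}) tend to zero in the Gaussian tails. It does not cover the Laplacian source, whose density decreases by a constant factor from one layer to the next.

\end{document}
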